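# Skewed distributions with spherical $L_q$-norm zonoid depths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_q$-norm zonoid depths of Liu, Li and Liu extend the Mahalanobis depth, and their contours need not be elliptical. None of them can tell a distribution from its reflection, so the most one can hope for is that the whole class determines a distribution up to reflection. In this note, we show that it does not. In every dimension, we construct a continuum of skewed distributions with exponential tails whose population depths equal those of one spherical distribution, at every point and for every $q\in[1,\infty]$. Every Student distribution with finite variance also shares all its depths with skewed distributions. Moreover, normal distributions with a common covariance and means in a bounded set can be given identical depths by arbitrarily small contaminations. These examples have full support, which makes the depth with $q=1$ constant. An example with bounded support is given on the line.

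**Key words:** $L_q$-norm zonoid depth; Characterization problem; Elliptical symmetry; Classification

**Mathematics Subject Classification Codes:** 62H05; 62E10; 62H30

## 1. Introduction

A depth function orders the points of $\mathbb R^d$ from the center of a distribution outwards. Since depth-based procedures see the distribution only through this function, it is important to know how much information is lost.

The Mahalanobis depth keeps only the mean and the covariance matrix. The zonoid depth determines every distribution with a finite mean (Koshevoy and Mosler, 1997), but it is zero outside the convex hull of the support.

To remove this drawback, Liu, Li and Liu (2017) allowed negative weights. For $X\sim P$ and $q\in[1,\infty]$, their *$L_q$-norm zonoid depth* is
$$
\mathbf{LD}_q(x,P)=\frac1{1+S_q(x,P)},\qquad
S_q(x,P)=\inf\big\{\|g(X)-1\|_q:\ Eg(X)=1,\ E[Xg(X)]=x\big\}.
$$
The case $q=2$ is the Mahalanobis depth. For other $q$, their illustrations show contours that adapt to non-elliptical data. This raises the question of how far the class goes towards the characterization property of the zonoid depth.

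A single $q$ is plainly not enough, and reflection about the mean changes none of the depths. On the other hand, the whole class does separate any two centrally symmetric distributions with finite variance (Proposition 2). One might therefore expect it to determine $P$ up to reflection, or at least to reveal whether $P$ is elliptical.

The closest earlier work known to us concerns the halfspace depth. Nagy (2021) found distinct distributions, without finite means, that have the same halfspace depth, whereas Kong and Zuo (2010) showed that smooth halfspace depth contours determine the distribution. In a different inverse problem, Braverman, Mallows and Shepp (1995) found asymmetric distributions whose partial sums have the same first absolute moments as those of the Laplace distribution. We know of no earlier answer for the $L_q$-norm zonoid depths.

We show that both expectations fail in every dimension. There are skewed distributions with exponential tails for which every contour, for every $q>1$, is a sphere. Distributions with all moments finite can also be almost mutually singular and share all their depths, without being reflections of one another. For $d\ge2$, this gives classification problems with any number of classes in which the Bayes error is arbitrarily small, but the population depths do no better than guessing.

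Section 2 explains the method and states the results. Section 3 gives two illustrations, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology and main results

Throughout, distributions have a finite, nonsingular covariance matrix, and $1/p+1/q=1$. We call $P$ and $P'$ *twins* if
$$
\mathbf{LD}_q(x,P)=\mathbf{LD}_q(x,P')\quad\text{for all }x\in\mathbb R^d\text{ and all }q\in[1,\infty].
$$

We begin by identifying what the depths record. Put $\mu=EX$ and
$$
\sigma_p(u,P)=\inf_{c\in\mathbb R}\|u^\top X-c\|_p .
$$
A minimizer $c$ is called a *$p$-mean* of $u^\top X$. Standard duality shows that $\mathbf{LD}_q$ is a depth of projection type in the sense of Zuo (2003).

**Proposition 1.** *(i) If $|X|\in L_p$, then*
$$
S_q(x,P)=\sup_{u\ne0}\frac{u^\top(x-\mu)}{\sigma_p(u,P)} .
$$
*(ii) If $u^\top X\notin L_p$ for every $u\neq0$, then $\mathbf{LD}_q(\cdot,P)\equiv1$.*

In particular, $\mathbf{LD}_1\equiv1$ whenever $P$ has a positive density on $\mathbb R^d$. Uniqueness of the Mellin transform gives the following positive result.

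**Proposition 2.** *Two centrally symmetric twins are equal.*

Hence any other twin of a symmetric distribution must be skewed. To find one, we must match $\sigma_p(u,\cdot)$ for all $p$ and $u$, and the infimum over $c$ makes these equations nonlinear. Our approach is to prescribe the minimizers. Fix a curve $\gamma(p)$ in $\mathbb R^d$ and a random vector $X_0$ symmetric about the origin, and require
$$
E|Y|^p=E|u^\top X_0|^p,\qquad E\big[|Y|^{p-1}\operatorname{sgn}Y\big]=0,
\qquad\text{where }Y=u^\top(X-\gamma(p)).\tag{1}
$$
By convexity, the second equation says that $u^\top\gamma(p)$ is a $p$-mean, and the first then matches $\sigma_p$. Both equations are *linear* in the distribution of $X$. The task is to find a nonconstant curve for which they have a nonnegative solution.

When $\gamma$ is affine in $p$, there is a solution in closed form. Recall that $y\mapsto y+\log y$ maps $\mathbb C\setminus(-\infty,0]$ conformally onto
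$$
\Omega=\mathbb C\setminus\{t\pm i\pi:t\le-1\}.
$$
Its inverse is the Wright function $\omega$ (Corless and Jeffrey, 2002). For $\operatorname{Im}z>0$ and $\operatorname{Re}z>-1$, put
$$
v(z)=\omega(z+\log z-i\pi),\qquad \chi(z)=\frac{2(1+z)\,v(z)}{v(z)-z}.
$$
Thus $v$ solves $ve^v=-ze^z$. Extend $\chi$ by $\chi(0)=1$ and $\chi(\bar z)=\overline{\chi(z)}$.

**Theorem 1.** *Let $d\ge1$, and let $k\ge d/2+2$ be an integer. There is $\varepsilon>0$ such that, for every $\theta\in\mathbb R^d$ with $|\theta|\le\varepsilon$,*
$$
\phi_\theta(\xi)=\frac{e^{-2z}\chi(z)}{(1+e^{2z}|\xi|^2)^k},\qquad z=i\theta^\top\xi,\tag{2}
$$
*is the characteristic function of a distribution $P_\theta$ with the following properties.*

1. *$P_\theta$ has mean zero and a continuous density with $0<f_\theta(x)\le Ce^{-|x|/2}$.*
2. *For all $u\neq0$ and $1\le p<\infty$, the $p$-mean of $u^\top X$ is $(p-2)u^\top\theta$. In particular, $P_\theta$ is not centrally symmetric unless $\theta=0$.*
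3. *All the $P_\theta$ are twins. For $1<q\le\infty$,*
$$
\mathbf{LD}_q(x,P_\theta)=\frac1{1+|x|/s_p},\qquad
s_p=2\left(\frac{\Gamma(k+\frac p2)\,\Gamma(\frac{p+1}2)}{\sqrt\pi\,\Gamma(k)}\right)^{1/p}.
$$

Here $P_0$ is the spherical generalized Laplace distribution, that is, the distribution of $\sqrt{2G}\,Z$ for independent $G\sim\mathrm{Gamma}(k,1)$ and $Z\sim N(0,I)$.

Different values of $|\theta|$ give affinely inequivalent distributions. Indeed, an affine map between two of them preserves their common mean and covariance, so it is orthogonal, and by property 2 it carries one parameter to the other. Also, every projection with $u^\top\theta>0$ has strictly increasing $p$-means, which is the notion of true skewness of Kovchegov (2022).

When $\gamma$ is exponential in $p$, we can solve (1) by a series. This gives the next two theorems.

**Theorem 2.** *For every $d\ge1$ and $\nu>2$, the spherical Student distribution on $\mathbb R^d$ with $\nu$ degrees of freedom has a continuum of twins that are not centrally symmetric.*

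These common depths have spherical contours for $q>\nu/(\nu-1)$ and are identically one for the remaining $q$.

The twins constructed so far are small perturbations of one another. The next ones can be far apart.

**Theorem 3.** *Let $P$ be the convolution of $N(0,s^2I)$, $s>0$, with a distribution that is symmetric about the origin and has all moments finite. For example, $P$ may be any nonsingular centered normal distribution. Given $R>0$ and $\delta\in(0,1)$, there are distributions $Q_\theta$ with all moments finite such that*
$$
P_\theta=(1-\delta)P(\cdot-\theta)+\delta Q_\theta,\qquad|\theta|\le R,
$$
*are all twins. If $P$ is spherical, they can be chosen so that every orthogonal map $U$ carries $P_\theta$ to $P_{U\theta}$.*

The restriction to bounded $\theta$ is necessary, because twins share their mean and covariance, and $(1-\delta)|\theta-\mu|^2\le E|X-\mu|^2$.

In Theorems 1–3, the depths with $q=1$ agree only because they are constant. On the line, this can be avoided.

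**Theorem 4.** *Let $h\not\equiv0$ be an odd $C^\infty$ function with compact support in $\{1/2<|x|<1\}$ and $\int xh(x)\,dx=0$. For all sufficiently small $\tau\ne0$, the asymmetric distribution with density $\frac12+\tau h$ on $[-1,1]$ has a symmetric twin with support $[-1,1]$.*

## 3. Illustrations

⋄ *A check by hand.* Theorem 1 can be tested directly at $q=4/3$, where $p=4$. Solving $ve^v=-ze^z$ in powers of $z$ gives
$$
e^{-2z}\chi(z)=1+\tfrac43z^3+2z^4+O(z^5).
$$
Let $|u|=1$ and $b=u^\top\theta$. By (2), the first four moments of $u^\top X$ are
$$
0,\qquad 2k,\qquad 12kb+8b^3,\qquad 12k(k+1)+48kb^2+48b^4 .
$$
Thus both skewness and kurtosis vary with the direction. Nevertheless,
$$
E(u^\top X-c)^4=12k(k+1)+(c-2b)^2\,(c^2+4bc+12b^2+12k).
$$
The minimum is attained at $c=2b$, and its value does not depend on $b$.

The halfspace depth does distinguish these distributions. By property 2 with $p=1$, every hyperplane through $-\theta$ bisects $P_\theta$, so the halfspace median is $-\theta$.

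⋄ *Classification.* A depth-versus-depth classifier assigns a point to one of $P_1,\dots,P_J$ using its depths in the classes; see Li, Cuesta-Albertos and Liu (2012). We allow it to use the exact population depths for all $q$ at once.

**Corollary.** *Let $d\ge2$, $J\ge2$ and $\delta\in(0,1)$. There are $J$ equally likely classes, each a $\delta$-contaminated normal distribution with all moments finite, whose Bayes error is at most $2\delta$. Yet every classifier that depends on $x$ only through $(\mathbf{LD}_q(x,P_j))_{q\in[1,\infty],\,j\le J}$ has error $1-1/J$.*

Indeed, apply Theorem 3 with $P=N(0,I)$ and $J$ values of $\theta$ equally spaced on a circle about the origin. If the circle is large, choosing the nearest $\theta$ has error at most $2\delta$. However, all the depths are functions of $|x|$, and $|X|$ has the same distribution in every class.

## 4. Concluding remarks

The $L_q$-norm zonoid depths jointly determine a distribution within the centrally symmetric class. We have shown that this does not extend to arbitrary distributions, even up to reflection and even under exponential tails. In particular, elliptical contours for all $q>1$ do not imply ellipticity, or even central symmetry.

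Our results concern the population depths. We have not decided whether a normal distribution has a skewed twin, or whether Theorem 4 has an analogue with bounded support for $d\ge2$.

## Appendix: Detailed proofs of the main results

**Proof of Proposition 1.** Consider the symmetric convex set
$$
B=\{E[h(X)X]:\ h\text{ bounded},\ Eh(X)=0,\ \|h(X)\|_q\le1\}.
$$
If $x-\mu\in tB$ with $t>0$, then the choice $g=1+th$ gives $S_q(x,P)\le t$.

(i) By the Hahn–Banach theorem, $\sigma_p(u,P)$ is the norm of $h\mapsto E[h\,u^\top X]$ on the mean-zero subspace of $L_q$. Bounded functions are dense in that subspace, so $\sigma_p(\cdot,P)$ is the support function of $B$. A convex set contains the interior of its closure, which gives "$\le$". The reverse inequality follows from Hölder's inequality applied to $u^\top(x-\mu)=E[(g-1)(u^\top X-c)]$.

(ii) Suppose the support function of $B$ has a finite value $C$ at some $u\ne0$. Then, for every bounded $h$,
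$$
|E[h\,u^\top(X-\mu)]|=|E[(h-Eh)\,u^\top X]|\le2C\|h\|_q .
$$
This forces $u^\top X\in L_p$, a contradiction. Hence $B=\mathbb R^d$ and $S_q\equiv0$. ∎

**Proof of Proposition 2.** By Proposition 1(i), the depths determine $\mu$ and $\sigma_p(u,P)$ for $1\le p\le2$. Under symmetry, $\sigma_p(u,P)^p=E|Y|^p$ with $Y=u^\top(X-\mu)$. This Mellin transform is analytic for $0<\operatorname{Re}p<2$, so its values on $(1,2)$ determine the distribution of $|Y|$, and hence of $Y$. The Cramér–Wold theorem finishes the proof. ∎

For Theorem 1, we need some facts about $\omega$. It is injective on $\Omega$, commutes with conjugation, and satisfies $\omega(\ell)e^{\omega(\ell)}=e^\ell$ and $\omega'=\omega/(1+\omega)$. Let $W$ be the analytic inverse of $ye^y$ near $0$. Continuation from the real axis gives
$$
\omega(\ell)=W(e^\ell)\quad\text{if }|\operatorname{Im}\ell|<\pi\text{ and }\operatorname{Re}\ell\text{ is sufficiently negative}.\tag{3}
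$$
As $\operatorname{Re}\ell\to+\infty$, we have $|\omega(\ell)|\to\infty$ uniformly in $\operatorname{Im}\ell$. Therefore, uniformly,
$$
\omega(\ell)/\ell\to1,\qquad\omega(\ell)-\omega(\ell-i\pi)\to i\pi.\tag{4}
$$

**Lemma 1.** *For some $\eta>0$, the function $\chi$ extends analytically to a neighborhood of the strip $|\operatorname{Re}z|\le\eta$. In this strip $|\chi(z)|\le C(1+|z|^2)$, and near $0$ we have $\chi(z)=1+2z+O(z^2)$.*

*Proof.* Let $\operatorname{Im}z>0$ and $\operatorname{Re}z>-1$. The number $z+\log z-i\pi$ has imaginary part greater than $-\pi$. If its imaginary part equals $\pi$, then $\operatorname{Im}z>\pi$, and its real part exceeds $-1$. So it lies in $\Omega$, and $v$ is analytic. Since $z=\omega(z+\log z)$, injectivity gives $v\ne z$. Hence $\chi$ is analytic in this region.

For small $z$, (3) gives $v=W(-ze^z)=-z-2z^2+\cdots$, a series with real coefficients. So $\chi=1+2z+\cdots$ extends to a disc about $0$, and then to a strip by reflection. Finally, (4) gives $z-v\to i\pi$ as $\operatorname{Im}z\to+\infty$ in the strip, which proves the bound. ∎

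**Proof of Theorem 1.** We first show that (2) is a characteristic function, and then verify (1).

*Step 1: a formula for the density.* After a rotation, $\theta=\tau e_1$ with $\tau\ge0$. Assume $7\tau\le\eta$ and $e^{14\tau}\le2$. In Steps 1 and 2, $c$ and $C$ denote positive constants depending only on $d$ and $k$.

Write $\xi=(s,\xi')$ and $x=(x_1,x')$. Then
$$
\phi_\theta(\xi)=\frac{A(i\tau s)}{(V(s)+|\xi'|^2)^k},\qquad
A(z)=e^{-2(k+1)z}\chi(z),\qquad V(s)=s^2+e^{-2i\tau s}.
$$
Put $\Lambda(y)=y^2-e^{-2\tau y}$. For real $r,y$ with $|y|\le7$, Taylor's formula for $e^{-2i\tau r}$ gives
$$
V(r-iy)=-\Lambda(y)-ir\Lambda'(y)+r^2(1+\Delta),\qquad|\Delta|\le4\tau^2\le\tfrac12,\tag{5}
$$
where $\Delta=\Delta(r,y)$.

In particular, $\operatorname{Re}V(s)\ge1+s^2/2$ for real $s$. So $|\phi_\theta(\xi)|\le C(1+|\xi|^2)^{1-k}$, which is integrable. The inverse Fourier transform $f_\theta$ is therefore continuous, and it is real because $\phi_\theta(-\xi)=\overline{\phi_\theta(\xi)}$. By dominated convergence, $f_\theta\to f_0$ uniformly as $\tau\to0$.

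Now use $\zeta^{-k}=\Gamma(k)^{-1}\int_0^\infty t^{k-1}e^{-t\zeta}dt$, valid for $\operatorname{Re}\zeta>0$. Fubini's theorem gives $f_\theta(x)=\int_0^\infty K_t(x)\,dt$, where
$$
K_t(x)=\frac{t^{k-1}}{\Gamma(k)}\,\frac{e^{-|x'|^2/(4t)}}{(4\pi t)^{(d-1)/2}}\,h_t(x_1),\qquad
h_t(x_1)=\frac1{2\pi}\int_{\mathbb R}A(i\tau s)\,e^{-isx_1-tV(s)}\,ds .
$$
The function $h_t$ is real. By Lemma 1 and (5), we may move the path to $s=r-iy$ for any $|y|\le7$. This yields
$$
h_t(x_1)=\frac{e^{t\Lambda(y)-yx_1}}{2\pi}\int_{\mathbb R}A(\tau y+i\tau r)\,e^{ir(t\Lambda'(y)-x_1)}\,e^{-tr^2(1+\Delta)}\,dr.\tag{6}
$$

*Step 2: decay and positivity.* The integral in (6) has modulus at most $Ct^{-1/2}(1+1/t)$. For $0\le\rho\le7$, take $(y,y')=\rho x/|x|$. Use $\Lambda(y)\le y^2-\frac12$ and $-|x'|^2/(4t)\le t|y'|^2-y'^\top x'$ to obtain
$$
|K_t(x)|\le Ct^{k-1-d/2}(1+1/t)\,e^{-t/2}\,e^{t\rho^2-\rho|x|}.\tag{7}
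$$
With $\rho=1/2$, this gives $|f_\theta(x)|\le Ce^{-|x|/2}$.

For a lower bound, let $|x|\ge12$ and $t\ge|x|/12$. Since $\Lambda'(-7)\le-12$ and $\Lambda'(7)\ge12$, we can choose $y\in[-7,7]$ with $t\Lambda'(y)=x_1$. After rescaling $r$, the integral in (6) becomes
$$
t^{-1/2}\int_{\mathbb R}A(\tau y+i\tau r/\sqrt t)\,e^{-r^2(1+\Delta)}\,dr .
$$
The integrand is bounded by $C(1+r^2)e^{-r^2/2}$. As $\tau\to0$, it tends to $e^{-r^2}$ uniformly in $t\ge1$ and $|y|\le7$. So for small $\tau$ the last integral, which is real, is at least $1$. Also,
$$
t\Lambda(y)-yx_1\ge-2t-x_1^2/(4t).
$$
Hence
$$
K_t(x)\ge c\,e^{-2t-|x|^2/(4t)}\qquad\text{for }t\ge|x|/12\ge1 .
$$
The interval $|x|\le t\le|x|+1$ thus contributes at least $ce^{-9|x|/4}$ to $f_\theta(x)$. By (7) with $\rho=6$, the interval $0<t<|x|/12$ contributes at most $Ce^{-3|x|}$ in modulus.

It follows that $f_\theta>0$ outside a ball whose radius does not depend on the small parameter $\tau$. On this ball, $f_\theta$ tends uniformly to the positive continuous function $f_0$. Hence $f_\theta>0$ everywhere for $\tau\le\varepsilon$, with a suitable $\varepsilon<1$.

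By Fourier inversion, $f_\theta$ has transform $\phi_\theta$. Lemma 1 gives $\phi_\theta(\xi)=1+O(|\xi|^2)$, so $f_\theta$ has mass one and mean zero. This proves property 1.

*Step 3: reduction to two integrals.* Fix a unit vector $u$ and a non-integer $p>1$. Put $b=u^\top\theta$ and $Y=u^\top X-(p-2)b$. If $b=0$, then $Y$ has the same distribution as under $P_0$. Otherwise, replacing $u$ by $-u$ if necessary, we may assume $0<b<1$.

The characteristic function $\psi$ of $Y$ is analytic near $0$. So, for $j=0,1$ and small $\rho>0$,
$$
\int_\rho^\infty\psi(s)\,s^{j-p-1}\,ds=I_j+\rho^{-p}H_j(\rho),
$$
with $H_j$ analytic at $0$. The constant $I_j$, called the finite part, is unique because $p$ is not an integer.

Equivalently, $I_j$ is the integral over $(0,\infty)$ after the Taylor terms of degree less than $p-j$ have been removed from $\psi$. Fubini's theorem and scaling give the classical formulas
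$$
\operatorname{Re}I_0=\Gamma(-p)\cos\tfrac{\pi p}2\;E|Y|^p,\qquad
\operatorname{Im}I_1=\Gamma(1-p)\cos\tfrac{\pi p}2\;E\big[|Y|^{p-1}\operatorname{sgn}Y\big];
$$
compare von Bahr (1965). Both constants are nonzero. Thus (1) will follow if $\operatorname{Re}I_0$ has the same value as under $P_0$, and $\operatorname{Im}I_1=0$.

*Step 4: evaluation.* We use the substitution $w=se^{ibs}$, familiar from Abel's interpolation series. Let $\ell=\log s+ibs$. Then $z=ibs$ and $v=v(z)$ satisfy
$$
z=\omega(\ell+\log b+i\pi/2),\qquad v=\omega(\ell+\log b-i\pi/2).\tag{8}
$$
Since $\psi(s)=e^{-pz}\chi(z)(1+e^{2\ell})^{-k}$ and $d\ell=(1+z)\,ds/s$, we have
$$
\psi(s)\,s^{j-p-1}ds=F_j(\ell)\,d\ell,\qquad
F_j(\ell)=\frac{2v}{v-z}\Big(\frac z{ib}\Big)^j\frac{e^{-p\ell}}{(1+e^{2\ell})^k}.
$$
The path of integration is the upper boundary of
$$
\mathcal U=\{\ell:\ 0\le\operatorname{Im}\ell\le be^{\operatorname{Re}\ell}\}.
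$$

With $z,v$ defined by (8), $F_j$ is analytic in a neighborhood of $\mathcal U$, for three reasons.

- If $\ell\in\mathcal U$ and $\operatorname{Re}\ell+\log b\le-1$, then $\operatorname{Im}\ell\le1/e$. So both arguments in (8) lie in $\Omega$.
- We have $v\ne z$ by injectivity of $\omega$.
- A zero of $1+e^{2\ell}$ in $\mathcal U$ would have $\operatorname{Re}\ell=0$ and $\operatorname{Im}\ell\ge\pi/2>b$, which is impossible.

Apply Cauchy's theorem to the part of $\mathcal U$ with $\log\rho\le\operatorname{Re}\ell\le\log S$. The right side has length $bS$. On it, (4) gives $z,v=O(S)$ and $z-v\to i\pi$. Its contribution is therefore $O(S^{3-2k-p})$, which tends to $0$ as $S\to\infty$.

Near the left side, (3) gives $z=W(ibe^\ell)$ and $v=W(-ibe^\ell)$. So $F_j$ is $e^{-p\ell}$ times a power series in $e^\ell$, and it has a primitive of the same form because $p$ is not an integer. The endpoints of this side are $\log\rho$ and $\log\rho+ib\rho$. Its contribution is thus $\rho^{-p}$ times a function analytic at $0$, and does not affect the finite part.

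Consequently, $I_j$ is the finite part of $\int_{\log\rho}^\infty F_j(\ell)\,d\ell$ along the real axis. There (8) gives $v=\bar z$, so
$$
\operatorname{Re}\frac{2v}{v-z}=1,\qquad
\frac{2v}{v-z}\cdot\frac z{ib}=\frac{|z|^2}{b\operatorname{Im}z}\in\mathbb R .
$$
Hence $\operatorname{Im}I_1=0$, and $\operatorname{Re}I_0$ is the finite part of $\int_\rho^\infty(1+w^2)^{-k}w^{-p-1}dw$, which is its value under $P_0$.

We have shown that, for non-integer $p>1$ and all real $c$,
$$
E|u^\top X-c|^p\ \ge\ E|u^\top X-(p-2)b|^p=E|\sqrt{2G}\,Z_1|^p=s_p^p .
$$
By continuity, this holds for all $p\in[1,\infty)$. The minimizer is unique because the density is positive. This proves property 2, and Proposition 1 gives property 3. ∎

For Theorems 2 and 3, fix $a\ge4$ and put $y_{2i-1}=y_{2i}=a^{2i-2}$ for $i\ge1$. Define $\beta_0=1$ and
$$
\sum_{j=0}^m\beta_j\frac{(-y_m)^{m-j}}{(m-j)!}=0,\qquad m\ge1.\tag{9}
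$$
This is the recursion of Abel–Gontcharoff interpolation, with each node used twice. Note that $\beta_1=1$.

Since $y_m\le a^{m-1}$, the numbers $\alpha_m=m!\,|\beta_m|\,a^{-m(m-1)}$ satisfy
$$
\alpha_m\le1+\sum_{j=1}^{m-1}\binom mj a^{-j(m-j)}\alpha_j .
$$
The coefficients in this sum add up to at most $(2^m-2)4^{1-m}\le\frac12$. By induction $\alpha_m\le2$, that is,
$$
|\beta_m|\le2a^{m(m-1)}/m!.\tag{10}
$$

Write $D_\lambda f(x)=\lambda^{-d}f(x/\lambda)$ and $\partial_\theta=\theta^\top\nabla$, and define
$$
T_\theta f=\sum_{m\ge0}\beta_m(-\partial_\theta)^mD_{a^m}f .
$$
By (10) and the chain rule,
$$
|T_\theta f-f|\le2\sum_{m\ge1}\frac{a^{-m}}{m!}\,D_{a^m}|\partial_\theta^mf|.\tag{11}
$$
Finally, let $\|f\|_{(p)}=\int(1+|x|)^p|f(x)|\,dx$. Then $\|D_\lambda f\|_{(p)}\le\lambda^p\|f\|_{(p)}$ for $\lambda\ge1$.

**Lemma 2.** *Let $1\le p<\infty$ and $\theta\ne0$, and let $f$ be an even $C^\infty$ probability density. Put $N_n=\sup_{|u|=1}\|\partial_u^nf\|_{(p)}$ and $r=2a^{p-1}|\theta|$. Suppose that $\sum_nN_nr^n/n!<\infty$. Then:*

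1. *The series $T_\theta f$ converges absolutely in $\|\cdot\|_{(p)}$, and $\int T_\theta f=1$, $\int x\,T_\theta f=\theta$.*
2. *For $|u|=1$, the function $M(c)=\int|u^\top x-c|^p\,T_\theta f(x)\,dx$ has value $\int|u^\top x|^pf(x)\,dx$ and derivative zero at $c=a^{p-2}u^\top\theta$.*

*Proof.* The $m$th term of $T_\theta f$ has norm at most $2N_m(r/2)^m/m!$, which gives convergence.

In the Taylor expansion of $f(\cdot+cu)$, the remainder of order $n$ has norm at most $(1+|c|)^pN_n|c|^n/n!$. So this expansion converges in $\|\cdot\|_{(p)}$ for $|c|\le r$. In particular,
$$
M_0(c):=\int|u^\top x-c|^pf(x)\,dx=\sum_{n\ge0}A_n\frac{c^n}{n!},\qquad|A_n|\le N_n .
$$
Since $f$ is even, $A_n=0$ for odd $n$.

Similarly, for $\lambda\ge1$ and small $s$,
$$
(D_\lambda f)(\cdot-s\theta)=\sum_{m\ge0}\frac{s^m}{m!}(-\partial_\theta)^mD_\lambda f .
$$
Put $b=u^\top\theta$. The integrals of the left side against $1$, $x$ and $|u^\top x-c|^p$ are $1$, $s\theta$ and $\lambda^pM_0((c-sb)/\lambda)$, respectively. Compare the coefficients of $s^m$ and take $\lambda=a^m$. This gives assertion 1 and, for $|c|<r/2$,
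$$
M(c)=\sum_{m\ge0}\sum_{n\ge m}A_n\,\beta_m(-b)^m\,a^{m(p-n)}\frac{c^{n-m}}{(n-m)!}.\tag{12}
$$
For $n\ge m$, (10) gives $|\beta_m|a^{m(p-n)}\le2a^{m(p-1)}/m!$. So the absolute values of the terms in (12) add up to at most
$$
2\sum_n\frac{N_n}{n!}\big(a^{p-1}|b|+|c|\big)^n<\infty .
$$
We may therefore rearrange (12) and differentiate it termwise.

Now take $c=a^{p-2}b$, which satisfies $|c|<r/2$. Let $n\ge2$ be even and $i\in\{0,1\}$. The coefficient of $A_n$ in $M^{(i)}(c)$ is
$$
(-b\,a^{p-n})^{n-i}\sum_{m=0}^{n-i}\beta_m\frac{(-a^{n-2})^{n-i-m}}{(n-i-m)!}.
$$
It vanishes by (9), because $y_{n-1}=y_n=a^{n-2}$. Hence $M(c)=A_0$ and $M'(c)=0$. ∎

Whenever $T_\theta f\ge0$, the function $M$ is convex. Lemma 2 then says that $T_\theta f$ is a probability density with mean $\theta$, with $p$-means $a^{p-2}u^\top\theta$, and with the same $\sigma_p$ as $f$. It remains to arrange positivity.

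**Proof of Theorem 2.** After scaling, the density is $f(x)=C(1+|x|^2)^{-\kappa}$, where $\kappa=(\nu+d)/2$. For $|u|=1$ and complex $\zeta$ with $|\zeta|\le1/4$,
$$
|2\zeta u^\top x+\zeta^2|\le\tfrac12(1+|x|^2).
$$
Cauchy's estimate therefore gives $|\partial_u^nf|\le2^\kappa4^nn!\,f$. Also, $D_\lambda f\le\lambda^\nu f$ for $\lambda\ge1$.

Take $a=4$. By (11), for all sufficiently small $\theta$,
$$
|T_\theta f-f|\le2^{\kappa+1}f\sum_{m\ge1}(4^\nu|\theta|)^m\le f/2 .
$$
If also $0<|\theta|<4^{-\nu}/2$, then Lemma 2 applies for every $p\in[1,\nu)$. So the density $(T_\theta f)(\cdot+\theta)$ has mean zero and the same $\sigma_p$ as $f$ for these $p$. For $p\ge\nu$, both densities fall under Proposition 1(ii). Hence they are twins.

The $p$-means of the new density are $(4^{p-2}-1)u^\top\theta$. They determine $\theta$, and they rule out central symmetry. ∎

**Proof of Theorem 3.** We add to $P$ a sequence of small symmetric components, each of which covers the negative part created by applying $T_\theta$ to the previous one.

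Let $\varphi_s$ be the density of $N(0,s^2I)$. Cramér's inequality states that $|He_m(y)|\le1.09\sqrt{m!}\,e^{y^2/4}$ for the monic Hermite polynomials (Abramowitz and Stegun, 1964, 22.14.17). With $C_0=2^{d+1}$, it gives
$$
|\partial_u^m\varphi_s|\le C_0\sqrt{m!}\,s^{-m}\varphi_{2s},\qquad|u|=1.\tag{13}
$$
For a finite measure $H$, and for $p=0$ or $p\ge1$, we also have
$$
\|H*\varphi_{2s}\|_{(p)}\le2^p\,\|H*\varphi_s\|_{(p)}.\tag{14}
$$
For $p=0$ this is an equality. For $p\ge1$, write $x+2sZ=\frac32(x+sZ)-\frac12(x-sZ)$ and apply Minkowski's inequality.

After scaling, $P$ has density $g_0=H_0*\varphi_1$. Given $g_j=H_j*\varphi_{a^j}$ with $H_j$ finite and symmetric, define
$$
g_{j+1}=2C_0\sum_{m\ge1}\frac{(R\,a^{-j-1})^m}{\sqrt{m!}}\,D_{a^m}(H_j*\varphi_{2a^j}).
$$
The $m$th term is a symmetric measure convolved with $\varphi_{2a^{j+m}}$, and $2a^{j+m}>a^{j+1}$. So $g_{j+1}=H_{j+1}*\varphi_{a^{j+1}}$ for a finite symmetric measure $H_{j+1}$, and the recursion continues. By (11) and (13),
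$$
|T_\theta g_j-g_j|\le g_{j+1}\qquad\text{for }|\theta|\le R.\tag{15}
$$

By (14), $\|g_{j+1}\|_{(p)}\le\kappa_{j,p}\|g_j\|_{(p)}$, where
$$
\kappa_{j,p}=2^{p+1}C_0\sum_{m\ge1}\frac{(R\,a^{p-j-1})^m}{\sqrt{m!}}.
$$
These numbers are finite, and for fixed $p$ they tend to $0$ as $j\to\infty$. Hence $g=\sum_jg_j$ has all moments finite.

Choose $a\ge4$ so large that $\kappa_{0,0}\le\delta$. Since $\kappa_{j,0}\le\kappa_{0,0}$, we get $\int g\le1/(1-\delta)$. Let $f=g/\int g$. This is a symmetric distribution convolved with $\varphi_1$, so (13) and (14) give
$$
N_n\le2^pC_0\sqrt{n!}\,\|f\|_{(p)} .
$$
Thus Lemma 2 applies to $f$ for every $p\in[1,\infty)$ and every $\theta\ne0$, while $T_0f=f$.

All the series involved converge absolutely in $L_1$. Summing (15) therefore gives, almost everywhere,
$$
T_\theta g\ge\sum_j(g_j-g_{j+1})=g_0 .
$$
Hence $T_\theta f\ge(1-\delta)g_0>0$ for $|\theta|\le R$.

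Let $P_\theta$ have density $(T_{-\theta}f)(x-\theta)$. It dominates $(1-\delta)P(\cdot-\theta)$, and the remainder defines $\delta Q_\theta$. It has mean zero and the same $\sigma_p$ as $f$ for all finite $p$. By Proposition 1, the $P_\theta$ are twins.

If $P$ is spherical, then so is $H_0$, as one sees by dividing characteristic functions. Then $f$ is radial, and the last assertion follows from the definition of $T_\theta$. ∎

**Proof of Theorem 4.** For complex $p,c$ with $\operatorname{Re}p>-2$ and $|c|\le\eta/(1+|p|)$, define
$$
U(p,c)=\int_0^c\frac{(1+y)^{p-1}+(1-y)^{p-1}}2\,dy,
$$
$$
B_0(p,c)=\int_{1/2}^1h(x)\big[(x-c)^p-(x+c)^p\big]dx,\qquad
B_1(p,c)=\int_{1/2}^1h(x)\big[(x-c)^{p-1}+(x+c)^{p-1}\big]dx .
$$
Fix $\eta\in(0,1/4]$ so small that $|U(p,c)-c|\le|c|/2$ throughout this domain.

The powers $(x\pm c)^{p+j}$, for $-1\le j\le2$ and $1/2\le x\le1$, are uniformly bounded there. Integrating by parts twice when $|p|$ is large, we obtain
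$$
|B_0|+|B_1|\le C(1+|p|)^{-2}.
$$
Let $X$ have density $\frac12+\tau h$. For real $p\ge1$ and real $c$ in the domain,
$$
E|X-c|^p=\frac1{p+1}+p\int_0^cU(p,y)\,dy+\tau B_0(p,c).
$$
The derivative of this expression in $c$ is $p(U-\tau B_1)$.

For small $\tau$, Rouché's theorem shows that $U-\tau B_1$ has exactly one zero $c(p)$ in each disc $|c|<\eta/(1+|p|)$. This zero is simple, so it is analytic in $p$. It is real for real $p$, and $|c(p)|\le C|\tau|(1+|p|)^{-2}$. Therefore
$$
K(p)=p\int_0^{c(p)}U(p,y)\,dy+\tau B_0(p,c(p))
$$
is analytic for $\operatorname{Re}p>-2$, with $K(0)=0$ and $|K(p)|\le C|\tau|(1+|p|)^{-2}$. By convexity,
$$
\min_cE|X-c|^p=\frac1{p+1}+K(p)\qquad(p\ge1).
$$

For $x>0$, define
$$
\kappa(x)=\frac1{2\pi i}\int_{\operatorname{Re}p=-1}K(p)\,x^{-p-1}\,dp .
$$
This function is real, and $|\kappa|\le C|\tau|$. Moving the line to the right shows that $\kappa(x)=0$ for $x>1$. Mellin inversion gives $K(p)=\int_0^1x^p\kappa(x)\,dx$ for $p>-1$.

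For small $\tau$, it follows that $\frac12(1+\kappa(|x|))$ is a positive symmetric probability density on $[-1,1]$, with $p$th absolute moment $1/(p+1)+K(p)$. Both distributions have mean zero, the same $\sigma_p$ for finite $p$, and $\sigma_\infty(u,\cdot)=|u|$. By Proposition 1(i), they are twins. ∎

## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

von Bahr, B. (1965). On the convergence of moments in the central limit theorem. *Ann. Math. Statist.* 36, 808–818.

Braverman, M., Mallows, C. and Shepp, L. (1995). Characterization of probability law by absolute moments of its partial sums. *Theory Probab. Appl.* 40.

Corless, R. M. and Jeffrey, D. J. (2002). The Wright $\omega$ function. *Lecture Notes in Computer Science* 2385, 76–89. Springer.

Kong, L. and Zuo, Y. (2010). Smooth depth contours characterize the underlying distribution. *J. Multivariate Anal.* 101, 2222–2226.

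Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. *Ann. Statist.* 25, 1998–2017.

Kovchegov, Y. (2022). A new life of Pearson's skewness. *J. Theoret. Probab.* 35.

Li, J., Cuesta-Albertos, J. A. and Liu, R. Y. (2012). DD-classifier: nonparametric classification procedure based on DD-plot. *J. Amer. Statist. Assoc.* 107, 737–753.

Liu, X., Li, Y. and Liu, Q. (2017). A new class of $L_q$-norm zonoid depths. arXiv:1710.08073.

Nagy, S. (2021). Halfspace depth does not characterize probability distributions. *Statist. Papers* 62, 1135–1139. arXiv:1810.09207.

Zuo, Y. (2003). Projection-based depth functions and associated medians. *Ann. Statist.* 31, 1460–1490.
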